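\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dlpa}{\ensuremath{\mathrm{DL\text{-}PA}}}
\newcommand{\pdl}{\ensuremath{\mathrm{PDL}}}
\newcommand{\Props}{\mathbb{P}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\restate}[3]{\medskip\par\noindent\textbf{#1~\ref{#2}~(#3).}~}

\begin{document}
\title{Sequentialisation in Dynamic Logic of Propositional Assignments:\\
$3n\pm o(n)$ Steps without Fresh Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The atomic programs of Dynamic Logic of Propositional Assignments (\dlpa)
can be generalised so that they assign formulas to several variables at once.
We ask how many single assignments, executed in sequence and using no fresh
variable, are needed to replace a simultaneous assignment in which $n$
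variables occur. If the assigned formulas may have any length, the worst case
lies between $3n-O(\sqrt n)$ and $3n+O(\log n)$. The previous bounds were
$2n-1$ and $4n-3$. The upper bound holds over every finite alphabet. It
confirms the factor~$3$ that Burckel, Gioan and Thom\'e suggested for in situ
programs, and the lower bound shows that this factor is optimal for Boolean
variables. With at least $3\log_2 n+5$ and at most $o(n)$ fresh variables,
the Boolean worst case drops to $2n\pm o(n)$.
\end{abstract}

\section{Introduction}

Dynamic Logic of Propositional Assignments (\dlpa) \cite{HLMT11,BHT13} is an
instance of Propositional Dynamic Logic (\pdl) whose states are valuations and
whose atomic programs change truth values. Its model checking and
satisfiability problems are PSPACE-complete \cite{BHST14}. In \cite{BHT13}, an
atomic program sets one variable to true or to false. The tableaux calculus of
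de~Lima and Herzig \cite{LH14} admits atomic programs that set several
variables at once. These authors also propose assigning formulas, as in
\[
p_1:=\psi_1,\ \dots,\ p_n:=\psi_n ,
\]
and they sketch a tableau rule with $2^n$ branches for such a program.

A single assignment $p:=\psi$ is already available in basic \dlpa, as the
conditional $(\psi?;{+}p)\cup(\lnot\psi?;{-}p)$. A simultaneous assignment is
harder to take apart, because its first component may erase a value that the
others need. One can save the old values in fresh variables, but each fresh
variable doubles the number of valuations. So how many single assignments does
it take to replace a simultaneous one \emph{over the same variables}?

This question has a history outside logic, under the names of in situ programs
and memoryless computation \cite{Bur96,BGT14,GR15}. For assignments that
permute the valuations, the worst case is exactly $2n-1$ \cite{Ben64,GR15}.
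For arbitrary assignments, the best bounds known to us are $2n-1$ and $4n-3$
\cite{BGT14,GR15,Bri18}. The factor~$4$ goes back to Thompson's connection
networks of 1978 \cite{Tho78}. Burckel, Gioan and Thom\'e
\cite[Open problem~1]{BGT14} ask for the best general bound, and they suggest
from computer experiments that a factor~$3$ could suffice.

We show that $3n+O(\log n)$ single assignments always suffice, even when the
variables range over an arbitrary finite alphabet. We also show that
$3n-O(\sqrt n)$ are sometimes necessary for Boolean variables. Finally, we show
that $O(\log n)$ fresh Boolean variables bring the factor down to~$2$, and that
$o(n)$ of them cannot lower it further. As in the works just cited, we count
assignments in a straight-line program and put no bound on the length of the
assigned formulas.

Section~\ref{sec:dlpa} fixes the language and recalls the existing methods.
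Section~\ref{sec:dyadic} treats a restricted class of assignments, and
Section~\ref{sec:full} reduces the general case to that class.
Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:fresh}
considers fresh variables. Section~\ref{sec:conclu} compares the methods with
earlier ones and lists what remains open.\footnote{The longer proofs are given
in the appendix.}

\section{\dlpa\ with Assignments of Formulas}
\label{sec:dlpa}

\subsection{Syntax}

Let $\Props$ be a countable set of propositional variables. Formulas and
programs are given by
\[
\varphi ::= p \mid \lnot\varphi \mid \varphi\land\varphi \mid [\pi]\varphi
\qquad\qquad
\pi ::= \alpha \mid \pi;\pi \mid \pi\cup\pi \mid \pi^\ast \mid \varphi?
\]
where $p\in\Props$ and where an \emph{assignment} $\alpha$ maps a finite
non-empty set of variables to formulas. An assignment is \emph{single} if its
domain has one element. We write $\Props_\alpha$ for the set of all variables
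occurring in $\alpha$, whether in its domain or in its formulas.

\subsection{Semantics}

An assignment $\alpha$ takes a valuation $V\subseteq\Props$ to
$V^\alpha=\{p : V\models\alpha(p)\}$, with the convention that $\alpha(p)=p$
outside the domain. The other connectives have their \pdl\ meaning. A sequence
$\sigma$ of assignments is applied from left to right, with result $V^\sigma$.

\begin{definition}[Sequentialisation]
A sequentialisation of $\alpha$ is a sequence $\sigma=\beta_1\dots\beta_T$ of
single assignments such that $\Props_{\beta_t}\subseteq\Props_\alpha$ for
all~$t$ and $V^\sigma=V^\alpha$ for all~$V$. Its length is~$T$.
\end{definition}

\begin{example}
The exchange $p_1:=p_2,\ p_2:=p_1$ has the sequentialisation
$p_1:=p_1\oplus p_2$; $p_2:=p_1\oplus p_2$; $p_1:=p_1\oplus p_2$, where
$\oplus$ is exclusive disjunction.
\end{example}

\subsection{Existing Sequentialisation Methods}

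It is convenient to work with maps instead of formulas, and to allow any
alphabet $A=\mathbb Z_q$ with $q\ge2$. Let $Q=A^n$ and $N=q^n$. For $z\in Q$
we write $z_{i..j}$ for $(z_i,\dots,z_j)$, which is empty if $j<i$. An
\emph{$i$-line} is a set of $q$ points that agree outside coordinate~$i$. An
\emph{$i$-step} is a map $Q\to Q$ that changes at most coordinate~$i$. The
\emph{signature} of a sequence of steps lists their coordinates in order of
execution.

The \emph{cost} of a map $f:Q\to Q$ is the least number of steps whose
composition is~$f$. It does not depend on how the coordinates are numbered. We
write $L_q(n)$ for the largest cost of a map $Q\to Q$.

\begin{proposition}
\label{pro:maps}
Among assignments $\alpha$ with $|\Props_\alpha|=n$, the largest length of a
shortest sequentialisation is $L_2(n)$.
\end{proposition}

\begin{proof}
The truth of a formula depends only on the variables occurring in it, and every
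Boolean function of $p_1,\dots,p_n$ is defined by a formula in these variables.
Hence the assignments over $p_1,\dots,p_n$ induce exactly the maps of
$\{0,1\}^n$ to itself, and the single ones induce exactly the steps. \qed
\end{proof}

We use two known constructions. For $q=2$ they originate in the work of
Bene\v s \cite{Ben64} and Thompson \cite{Tho78}, respectively.

\begin{proposition}[{\cite[Theorems 3 and 13]{BGT14}}]
\label{pro:known}
Let $r\ge1$.
\begin{enumerate}
\item Every permutation of $A^r$ is computed by $2r-1$ steps with signature
$1,\dots,r,\dots,1$.
\item Every map $A^r\to A^r$ is computed by $4r-3$ steps with signature
$1,\dots,r,\dots,1,\dots,r,\dots,1$.
\end{enumerate}
\end{proposition}

These signatures do not depend on the map, and a step may read all coordinates.
We can therefore run a different program on $r$ coordinates for each value of
the other $n-r$. In particular, \emph{a map of $Q$ that changes only $r$
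coordinates has cost at most $4r$}.

The second construction makes four sweeps through the coordinates. Two sweeps
sort the inputs by their images, the third merges inputs that have the same
image, and the fourth moves the results to their destinations. We shall do
without a separate sweep for merging.

\section{A Method for Dyadic Maps}
\label{sec:dyadic}

We first identify maps that need no more steps than the hardest permutations.
Only the sizes of their fibres matter.

A \emph{weight function} is a function $w:Q\to\mathbb N_0$ with sum~$N$. The
\emph{profile} of a map $f$ is the weight function $y\mapsto|f^{-1}(y)|$. For a
map $g$ and a weight function $u$, put $(g_\ast u)(y)=\sum_{g(z)=y}u(z)$. Note
that $(g\circ g')_\ast u=g_\ast(g'_\ast u)$.

\begin{lemma}[Factorisation]
\label{lem:factor}
If $f$ has profile $g_\ast u$, then $f=g\circ h$ for some map $h$ with
profile~$u$.
\end{lemma}

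\begin{proof}
Split each fibre $f^{-1}(y)$ into parts of sizes $u(z)$, for $z\in g^{-1}(y)$.
Let $h$ send each part to the corresponding~$z$. \qed
\end{proof}

A \emph{block of order $j$} is a set $A^j\times\{v\}$ with $v\in A^{n-j}$. Any
two blocks are nested or disjoint.

\begin{definition}[Dyadic Weight Function]
A weight function is dyadic if $Q$ has a partition into blocks such that each
block contains exactly one point of non-zero weight, and this weight is the size
of the block. We use this name for every~$q$.
\end{definition}

\begin{example}
Let $q=2$ and $n=3$. Give weight $4$ to $010$, weight $2$ to $101$, and weight
$1$ to $011$ and to $111$. This function is dyadic, with blocks
${\ast}{\ast}0$, ${\ast}01$, $011$ and $111$.
\end{example}

\begin{lemma}[Dyadic Maps]
\label{lem:dyadic}
A map with a dyadic profile has cost at most $2n-1$.
\end{lemma}

To see why, route each fibre onto its block by a permutation. The second sweep
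of Proposition~\ref{pro:known}.1 writes the coordinates $n,n-1,\dots,1$ in this
order. At some point of that sweep a fibre has its block to itself, and the
remaining steps are free to merge it.

\section{A Method for Arbitrary Maps}
\label{sec:full}

By Lemmas~\ref{lem:factor} and~\ref{lem:dyadic}, it is enough to write an
arbitrary weight function as $g_\ast u$, where $u$ is dyadic and $g$ costs
little more than~$n$. We build $g$ backwards, by cutting the weights into pieces
and moving the pieces.

\begin{definition}[Configuration]
A piece has an order $j\in\{0,\dots,n\}$ and a position in $Q$. Its weight is
$q^j$, and its shadow is the block of order $j$ that contains its position.
Pieces of order $0$ are called units. A configuration is a multiset of pieces of
total weight~$N$. Its weight function gives the total weight at each point.
\end{definition}

If the shadows partition $Q$, the weight function is dyadic. We approach this
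situation one coordinate at a time.

\begin{definition}[Balance]
For $\zeta\in A^\ell$, the set $C_\zeta=\{\zeta\}\times A^{n-\ell}$ is a cell of
level~$\ell$. The load that a multiset of pieces puts on a cell is the sum of
the sizes of the intersections of their shadows with that cell. A configuration
is balanced at level $\ell$ if it puts load $q^{n-\ell}$ on every cell of
level~$\ell$.
\end{definition}

Thus blocks fix the last coordinates, whereas cells fix the first ones. The load
that a piece of order $j$ at position $z$ puts on $C_\zeta$ is
\begin{equation}
\label{eq:load}
\begin{cases}
q^{j-\ell} & \text{if } j\ge\ell,\\
1 & \text{if } j<\ell \text{ and } z_{j+1..\ell}=\zeta_{j+1..\ell},\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
In particular, moving pieces within their cells of level $\ell$ does not change
the loads at that level. Such moves suffice to turn equal loads into a
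partition.

\begin{lemma}[Packing]
\label{lem:pack}
Let $k+r\le n$, and suppose that a multiset of pieces puts load $q^r$ on every
cell of level~$k$. Then the pieces can be moved, each within its cell of
level~$k$, so that their shadows partition the block
$A^{k+r}\times\{0\}^{n-k-r}$.
\end{lemma}

\begin{example}
Let $q=2$ and $n=3$. Put a piece of order $2$ at $000$, a piece of order $1$ at
$001$, and units at $010$ and $111$. This configuration is balanced at
level~$2$. The point $010$ lies in two shadows and $011$ lies in none. Moving
the unit from $010$ to $011$ yields a partition.
\end{example}

The main task is to gain one level of \emph{exact} balance with only one step.
Call a point \emph{empty} if it holds no piece, and call a line \emph{mixed} if
it contains both an empty and a non-empty point. Permuting the contents of lines
gives approximate balance. On a mixed line we can do more, since we can detach a
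unit and put it on the empty point. This repairs the remaining error, provided
that enough mixed lines are left at every level. Table~\ref{tab:round} shows one
round of the procedure.

\begin{table}
\begin{tabular}{r@{:~~}p{10.6cm}}
1 & \textbf{input:} a configuration balanced at level $\ell$\\
2 & divide $Q$ into $q\times q$ squares, whose rows are $(\ell+1)$-lines and
    whose columns are $(\ell+2)$-lines\\
3 & permute the contents of each row so that every square has at least as many
    mixed columns as mixed rows\\
4 & in each mixed row, mark a non-empty point as the donor and an empty point
    as the receiver\\
5 & permute the columns of each square so that all the counters (a)--(d) of the
    appendix are close to their averages\\
6 & move one unit from donor to receiver in suitable mixed rows, until all
    cells of level $\ell+1$ have the same load\\
7 & \textbf{output:} a configuration balanced at level $\ell+1$
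\end{tabular}
\medskip
\caption{\label{tab:round}One round of balancing. The whole round is undone by
a single $(\ell+1)$-step.}
\end{table}

The rounds stop when mixed lines become scarce. We choose the first coordinate
so that, by then, almost all points of each cell have the same weight, either
$0$ or~$1$. From now on let
\[
s=12+\lceil4\log_q n\rceil .
\]

\begin{lemma}[Balancing]
\label{lem:balance}
Let $w$ be a weight function. After renumbering the coordinates, there are
$k<n$, $b\in\{0,1\}$ and a configuration with weight function $w'$ such that:
\begin{enumerate}
\item $w=g_\ast w'$ for a map $g$ of cost at most $k$;
\item the configuration is balanced at level $k$;
\item in each cell of level $k$, at most $q^s$ points have a weight other
than~$b$, and these points hold at most $q^s$ pieces altogether.
\end{enumerate}
\end{lemma}

So few exceptional points remain in a cell that $s$ coordinates can give each of
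them a name. They can then be routed through the other coordinates without
interfering with one another.

\begin{lemma}[Completion]
\label{lem:complete}
If a configuration with weight function $w'$ satisfies items 2 and~3 of
Lemma~\ref{lem:balance}, then $w'=g'_\ast u$ for a dyadic $u$ and a map $g'$ of
cost at most $n-k+7s$.
\end{lemma}

\begin{theorem}[Upper Bound]
\label{theo:upper}
For all $q\ge2$ and $n\ge1$, we have $L_q(n)\le3n+28\log_q n+90$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:balance} and~\ref{lem:complete}, the profile of any map $f$
has the form $(g\circ g')_\ast u$, with $u$ dyadic and
$\cost(g\circ g')\le n+7s$. By Lemmas~\ref{lem:factor} and~\ref{lem:dyadic},
$\cost(f)\le3n-1+7s$. Finally, $s\le13+4\log_q n$. \qed
\end{proof}

\section{Optimality for Boolean Variables}
\label{sec:lower}

A bijective step of $\{0,1\}^n$ is described by $N/2$ bits, one for each line,
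while a map is described by $nN$ bits. This explains why about $2n$ steps are
needed for most permutations \cite{GR15}. Merging adds little to the
description, since fewer than $N$ merges can occur in a whole program.

To obtain a further $n$ steps, we choose the output bits with a slight bias.
The description of the map hardly becomes shorter. However, once a small
proportion of the coordinates hold their final values, the states that can occur
fill only a small part of the cube, whichever coordinates these are. Hence the
$n$ steps that write final values carry almost no information. All the
information has to be carried by the other steps.

\begin{theorem}[Lower Bound]
\label{theo:lower}
For every fixed $q\ge2$,
\[
L_q(n)\ \ge\ \Bigl(1+\frac{q\ln q}{\ln(q!)}\Bigr)\,n-O(\sqrt n).
\]
\end{theorem}

The coefficient exceeds $2$ for every $q$, and it equals $3$ for $q=2$. Together
with Proposition~\ref{pro:maps} and Theorem~\ref{theo:upper}, this gives the
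main result.

\begin{corollary}[Sequentialisation]
Every assignment in which $n$ variables occur has a sequentialisation of length
at most $3n+28\log_2n+90$. For some such assignments, every sequentialisation
has length at least $3n-O(\sqrt n)$.
\end{corollary}

\section{A Shorter Procedure with Fresh Variables}
\label{sec:fresh}

A program \emph{with $m$ fresh coordinates} for $f:Q\to Q$ is a sequence of
steps of $A^{n+m}$ that takes each $(x,0,\dots,0)$ to a point whose first $n$
coordinates are $f(x)$. Let $L_q(n,m)$ be the worst-case length of a shortest
such program, so that $L_q(n,0)=L_q(n)$.

Bridoux \cite{Bri18} shows that about $n/2$ fresh coordinates allow length about
$3n/2$. We show that logarithmically many already save a whole sweep. Each input
travels to its image through a random intermediate point, and the fresh
coordinates distinguish the few routes that meet and have different
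destinations.

\begin{theorem}[Fresh Variables]
\label{theo:fresh}
\begin{enumerate}
\item If $0\le m\le n$, then $L_2(n,m)\ge2n-O(\sqrt{n(m+1)})$.
\item If $n$ is large enough and $m\ge3\log_2n+5$, then
$L_2(n,m)\le2n+3\log_2n+5$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:conclu}

In the worst case, a simultaneous Boolean assignment costs asymptotically three
single assignments per variable. The cost is two per variable if the assignment
is a permutation, or if a suitable logarithmic number of fresh variables is
available.

\paragraph{Comparisons.}
Absorbing a merging map into one sweep of a permutation is an idea found in
\cite[Section~5]{BGT14} and in \cite{GR15}, where it gives length $4n-3$.
Lemma~\ref{lem:dyadic} is a variant of that idea. The saving of a further sweep
comes from exact balancing. Its rounding stage uses the argument of Beck and
Fiala \cite{BF81}, in a form with several choices (compare \cite{DS03}). The
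lower bound refines the count of permutations in \cite{GR15} by accounting for
merges and by biasing the outputs. The procedure of Section~\ref{sec:fresh}
combines the random intermediate destinations of Valiant and Brebner \cite{VB81}
with the use of fresh coordinates as colours \cite{BGPST17,Bri18}.

\paragraph{Fixed Signatures.}
In Theorem~\ref{theo:upper} the signature depends on the map, as the problem in
\cite{BGT14} permits. The theorem therefore does not provide one connection
network with $3n+o(n)$ stages that serves all maps. We do not know whether a
single signature of that length suffices. The lower bound applies to fixed
signatures as well.

\paragraph{Remaining Gaps.}
For $q=2$, the second-order term lies between $-O(\sqrt n)$ and $O(\log n)$. For
fixed $q>2$, the coefficients in Theorems~\ref{theo:upper} and~\ref{theo:lower}
differ, so the leading term is still undetermined.

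\paragraph{Length of the Assigned Formulas.}
The formulas in our sequentialisations may be exponentially long, and we claim
no speed-up for the tableaux of \cite{LH14}. Requiring each step to be easy to
compute leads to different questions, such as those studied in \cite{CGMPS25}.

\newpage
\appendix

\section{Two Auxiliary Lemmas}

The first lemma is the form of the Beck--Fiala argument that we need.

\begin{lemma}[Rounding]
\label{lem:round}
Let $t>0$, and let $X_1,\dots,X_m$ be finite non-empty lists of vectors in
$\mathbb R^d$, each vector having $\ell_1$-norm at most~$t$. Let $\bar x_i$ be
the average of~$X_i$. Then there are $x_i\in X_i$ with
$\|\sum_i(x_i-\bar x_i)\|_\infty\le2t$.
\end{lemma}

\begin{proof}
Keep a probability distribution on each list, starting with the uniform one. An
entry is \emph{floating} if its probability lies strictly between $0$ and~$1$. A
coordinate $c$ is \emph{large} if the sum of $|v_c|$ over all floating entries
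$v$ exceeds~$2t$.

Suppose that there are $F>0$ floating entries. Fewer than $F/2$ coordinates are
large. At most $F/2$ lists contain floating entries, since each such list
contains at least two. Hence there is a non-zero perturbation of the floating
probabilities that preserves the total probability of every list and the
expected sum in every large coordinate. Follow it until some floating
probability reaches $0$ or~$1$, and repeat.

The process ends with one entry chosen from each list. The expected sum in a
coordinate is constant while the coordinate is large. Afterwards it changes by
at most $2t$ in total, since only entries that are still floating can change
their probability. \qed
\end{proof}

\begin{lemma}[Sparse Routing]
\label{lem:sparse}
Let $1\le s\le r$. Every injection from a set of at most $q^s$ points of $A^r$
into $A^r$ extends to a permutation computed by at most $r+3s$ steps, with a
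signature that depends only on $r$ and~$s$.
\end{lemma}

\begin{proof}
Give the points distinct labels in~$A^s$. For each value of the last $r-s$
coordinates, apply a permutation of $A^s$ that replaces the first $s$
coordinates of the given points by their labels. Next, to each of the last $r-s$
coordinates in turn, add a constant that depends on the first $s$ coordinates.
These steps are bijective, and the constants can be chosen to give each labelled
point its required values. Finally, for each value of the last $r-s$
coordinates, apply a permutation of $A^s$ that replaces the labels by the
required values. It exists because the destinations are distinct. By
Proposition~\ref{pro:known}.1, this takes $2(2s-1)+r-s$ steps. \qed
\end{proof}

\section{Proofs}

\restate{Lemma}{lem:dyadic}{Dyadic Maps}
A map with a dyadic profile has cost at most $2n-1$.

\begin{proof}
Let $h$ be the map. For $z$ in its image, let $B_z$ be the block of the
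partition that contains~$z$. Since $|h^{-1}(z)|=|B_z|$, there is a permutation
$\theta$ with $\theta(x)\in B_{h(x)}$ for all~$x$.

Compute $\theta$ by Proposition~\ref{pro:known}.1, and let $a(x)$ be the state
after the first $n-1$ steps on input~$x$. The remaining steps write the final
values of coordinates $n,\dots,1$. Just before coordinate $i$ is written, the
state is
\[
\bigl(a(x)_{1..i},\ \theta(x)_{i+1..n}\bigr).
\]
This state determines $x$, because $\theta$ is injective.

Keep the first $n-1$ steps, but then write $h(x)_n,\dots,h(x)_1$. To show that
these steps are well defined, it suffices to show for each $i$ that
$(a(x)_{1..i},h(x)_{i+1..n})$ determines $h(x)$. Suppose that $x$ and $x'$ give
the same such state and that $h(x)\ne h(x')$. Then $h(x)$ and $h(x')$ lie in a
common block $B$ of order~$i$. The disjoint blocks $B_{h(x)}$ and $B_{h(x')}$
both meet $B$, so neither contains $B$, and thus both are contained in~$B$. It
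follows that $\theta(x)_{i+1..n}=\theta(x')_{i+1..n}$. Hence $x=x'$, a
contradiction. \qed
\end{proof}

\restate{Lemma}{lem:pack}{Packing}
Pieces that put load $q^r$ on every cell of level $k$, where $k+r\le n$, can be
moved within these cells so that their shadows partition
$A^{k+r}\times\{0\}^{n-k-r}$.

\begin{proof}
By \eqref{eq:load}, a piece of order $j\ge k$ puts the same load $q^{j-k}$ on
all cells. So the pieces of order less than $k$ together put the same load, say
$c$, on all cells.

Project the shadows of these smaller pieces on the first $k$ coordinates. The
projections are blocks of $A^k$, they are unaffected by moves within cells, and
they cover every point of $A^k$ exactly $c$ times. If $c>0$, the maximal ones,
with one copy of each, partition~$A^k$. Removing them and repeating divides the
smaller pieces into $c$ groups, each of which projects to a partition of~$A^k$.

Regard each group as an object of size $1$, and each piece of order $j\ge k$ as
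an object of size $q^{j-k}$. The sizes are powers of $q$ with sum~$q^r$. Read
the elements of $A^r$ as numbers in base $q$, with the first coordinate least
significant, and give consecutive intervals to the objects in order of
decreasing size. Each interval starts at a multiple of its length, so it is a
block of~$A^r$.

For each object choose $v$ in its interval, and move each of its pieces from its
position $z$ to $(z_{1..k},v,0,\dots,0)$. The shadows of an object with interval
$I$ now partition $A^k\times I\times\{0\}^{n-k-r}$. The intervals partition
$A^r$, which proves the claim. \qed
\end{proof}

\restate{Lemma}{lem:balance}{Balancing}
After renumbering the coordinates, every weight function $w$ admits $k$, $b$ and
a configuration satisfying items 1--3.

\begin{proof}
\emph{Choice of $b$ and of the first coordinate.}
Let $K$ be the number of points of non-zero weight and let $\mu=\min(K,N-K)$.
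Put $b=0$ if $K\le N/2$, and $b=1$ otherwise. Call a point \emph{special} if its
current weight differs from~$b$. The initial number $t_0$ of special points is
at most~$2\mu$. This is clear for $b=0$. For $b=1$ there are $\mu$ points of
weight $0$, and at most $\mu$ points of weight greater than $1$, because the
average weight is~$1$.

For each of the $K(N-K)$ pairs $(y,y')$ with $w(y)>0=w(y')$, walk from $y$ to
$y'$ by changing coordinates $1,\dots,n$ in order. Some move of this walk goes
from a point of non-zero weight to a point of weight zero, along a mixed line. A
mixed line carries at most $q^2/4$ such moves, and each move is used by at most
$q^{n-1}$ pairs. As $K(N-K)\ge\mu N/2$, there are at least $2\mu/q$ mixed lines
in all directions together. Renumber the coordinates so that direction~$1$ has
the most mixed lines, say~$m_0$. Then
\begin{equation}
\label{eq:start}
t_0\le qn\,m_0 .
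\end{equation}

\emph{Initial configuration.}
At each point $y$ put $\min(w(y),n)$ units. The rest of the weight is less than
$q^n$; cut it into pieces according to its expansion in base~$q$. A point then
holds at most $n+(q-1)n=qn$ pieces. The configuration is balanced at level~$0$.

A round first permutes the contents of points. It then moves at most one unit
out of each content, and each such unit goes to an empty point of its own. So no
point ever holds more than $qn$ pieces. Moreover, after fewer than $n$ rounds
every non-empty point still holds a unit, since a content that includes a larger
piece started with at least $n$ units.

\emph{Invariant.}
Put $\Delta=4q^3n$ and $E=8q^3n^2$, so that $E\ge(n+1)\Delta$. Let $k\ge0$ be
least such that $m_0/q^k<2q^2E$. Since $m_0\le q^{n-1}$, we have $k<n$.

For $\zeta\in A^\ell$, let $\mix(\zeta)$ be the number of mixed
$(\ell+1)$-lines in $C_\zeta$, and let $\spec(\zeta)$ be the number of special
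points in~$C_\zeta$. We show that after $\ell\le k$ rounds the configuration is
balanced at level $\ell$ and, for all $\zeta\in A^\ell$,
\begin{equation}
\label{eq:inv}
\mix(\zeta)\ge m_0/q^\ell-2E,
\qquad
\spec(\zeta)\le t_0/q^\ell+2E .
\end{equation}
This holds for $\ell=0$. Assume it for some $\ell<k$. Then $\ell+2\le n$, and
$\mix(\zeta)\ge2q^2E-2E\ge q^2E$ for all $\zeta\in A^\ell$. We carry out the
round of Table~\ref{tab:round}. Below, $\mix(\zeta)$ and $\spec(\zeta)$ denote
the values at the start of the round.

\emph{Lines 2--4.}
A square is obtained by fixing all coordinates except $\ell+1$ and $\ell+2$. Its
rows are indexed by $z_{\ell+2}$ and its columns by~$z_{\ell+1}$. We rearrange
each mixed row $a$ as follows.
\begin{itemize}
\item If the square has an entirely empty row, put a non-empty entry of row $a$
in column~$a$.
\item Otherwise, if it has an entirely non-empty row, put an empty entry of row
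$a$ in column~$a$.
\item Otherwise all rows are mixed. Put a non-empty entry of row $a$ in column
$a$ and an empty entry in column $a+1$ modulo~$q$.
\end{itemize}
In each case column $a$ is mixed whenever row $a$ is. Now mark the donors and
receivers arbitrarily.

\emph{Line 5.}
In each square we choose a permutation of the columns, which carries contents
and marks along. Consider the following counters, where $\zeta\in A^\ell$ and
$a,a'\in A$:
\begin{enumerate}
\item[(a)] for $0\le j\le\ell$ and $\eta\in A^{\ell-j}$, the number of pieces of
order $j$ at points $z$ with $z_{j+1..\ell}=\eta$ and $z_{\ell+1}=a$;
\item[(b)] for $a\ne a'$, the number of mixed rows in $C_\zeta$ with donor in
column $a$ and receiver in column~$a'$;
\item[(c)] the number of mixed $(\ell+2)$-lines in $C_{\zeta a}$;
\item[(d)] the number of special points in $C_{\zeta a}$.
\end{enumerate}
The vector of all counters is a sum of one contribution per square. Each
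contribution depends only on the permutation chosen for its square, and has
$\ell_1$-norm at most $q^3n+q+q+q^2\le2q^3n$. By Lemma~\ref{lem:round}, we can
choose the permutations so that each counter is within $\Delta$ of its average
under uniformly random permutations. For (a), this average does not depend
on~$a$. For (b), it is $\mix(\zeta)/(q(q-1))\ge E$. For (c), it is at least
$\mix(\zeta)/q$. For (d), it is $\spec(\zeta)/q$.

\emph{Line 6.}
By \eqref{eq:load}, the load of $C_{\zeta a}$ is the sum of a constant, which
comes from the pieces of order greater than $\ell$, and of $\ell+1$ counters of
type~(a). Its average is therefore independent of~$a$. The sum of these loads
over $a$ is the load of $C_\zeta$, which is still $q^{n-\ell}$. Hence each of
them is within $n\Delta$ of $q^{n-\ell-1}$.

As long as some $C_{\zeta a}$ has load above $q^{n-\ell-1}$, some
$C_{\zeta a'}$ has load below it. Take an unused mixed row of $C_\zeta$ with
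donor in column $a$ and receiver in column~$a'$, and move a unit from the donor
to the receiver. This brings both loads one closer to the target and changes no
other load at level $\ell+1$. Each cell takes part in at most $n\Delta$
transfers. Every counter of type (b) is at least $E-\Delta\ge n\Delta$, so an
unused row is always available. We end with exact balance at level $\ell+1$.

The transfers alter at most $n\Delta$ points of each $C_{\zeta a}$. Hence, at
the end of the round,
\[
\mix(\zeta a)\ge\mix(\zeta)/q-E,
\qquad
\spec(\zeta a)\le\spec(\zeta)/q+E .
\]
Since $2E/q+E\le2E$, this proves \eqref{eq:inv} for $\ell+1$.

\emph{Conclusion.}
After a round, all pieces at a non-empty point come from one and the same point
of its $(\ell+1)$-line. Send each non-empty point to that origin and fix the
empty points. This defines an $(\ell+1)$-step $g_{\ell+1}$, and
$(g_{\ell+1})_\ast$ takes the new weight function to the old one. So
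$g=g_1\circ\dots\circ g_k$ gives item~1. Item~2 is part of the invariant.

By \eqref{eq:start}, \eqref{eq:inv} and the choice of $k$, a cell of level $k$
has at most
\[
qn\cdot2q^2E+2E\ \le\ 3q^3nE\ =\ 24q^6n^3
\]
special points. They hold at most $24q^7n^4\le q^{12}n^4\le q^s$ pieces. This
gives item~3. \qed
\end{proof}

\restate{Lemma}{lem:complete}{Completion}
Under items 2 and 3 of Lemma~\ref{lem:balance}, $w'=g'_\ast u$ for a dyadic $u$
and a map $g'$ of cost at most $n-k+7s$.

\begin{proof}
All cells in this proof have level~$k$. Lemma~\ref{lem:sparse} can be applied in
all of them at once, because its signature is fixed. We distinguish three cases.

\emph{Case $n-k\le s$.}
Apply Lemma~\ref{lem:pack} to all pieces, with $r=n-k$. The resulting weight
function $u$ is dyadic, and the pieces now occupy distinct points. Let $g'$ send
the new position of each piece to its old position and fix all other points.
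Then $g'_\ast u=w'$. As $g'$ changes at most $s$ coordinates, its cost is at
most~$4s$.

\emph{Case $n-k>s$ and $b=0$.}
Obtain $u$ in the same way. Each cell holds at most $q^s$ pieces, so we can give
them distinct labels in~$A^s$. By Lemma~\ref{lem:sparse}, $n-k+3s$ steps take
the new position of each piece to its old position with coordinates
$k+1,\dots,k+s$ replaced by its label. The points so reached are distinct. A map
that changes only these $s$ coordinates then takes them to the old positions, at
cost at most~$4s$. Let $g'$ be the composition.

\emph{Case $n-k>s$ and $b=1$.}
Choose a set $Z$ that has exactly $q^s$ points in each cell and contains all
points of weight other than~$1$. Each point outside $Z$ holds exactly one piece,
which is a unit. Hence the pieces in $Z$ put load $q^s$ on every cell. By
Lemma~\ref{lem:pack}, move them so that their shadows partition
$B=A^{k+s}\times\{0\}^{n-k-s}$. These pieces, together with one unit at each
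point outside $B$, define a dyadic weight function~$u$.

The block $B$ also has $q^s$ points in each cell. By Lemma~\ref{lem:sparse},
there is a permutation $\theta$ of cost at most $n-k+3s$ that preserves every
cell and maps $B$ onto~$Z$. Let $h$ send the new position of each moved piece to
$\theta^{-1}(z)$, where $z$ is its old position, and let $h$ fix all other
points. The new position and $\theta^{-1}(z)$ lie in $B$ and in the same cell.
So $h$ changes only coordinates $k+1,\dots,k+s$ and has cost at most~$4s$.

Put $g'=\theta\circ h$. It returns each moved piece to its old position and maps
$Q\setminus B$ bijectively onto $Q\setminus Z$. Thus $g'_\ast u=w'$. \qed
\end{proof}

\restate{Theorem}{theo:lower}{Lower Bound}
For fixed $q$, $L_q(n)\ge(1+q\ln q/\ln(q!))\,n-O(\sqrt n)$.

\begin{proof}
We allow $m\le n$ fresh coordinates, so that the argument also serves for
Theorem~\ref{theo:fresh}. Let $T=L_q(n,m)$, which is at most~$4n$. Put
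$c=\ln(q!)/q$ if $m=0$, and $c=\ln q$ otherwise. We prove that
\begin{equation}
\label{eq:lower}
(T-n)\,c\ \ge\ n\ln q-O\bigl(\sqrt{n(m+1)}\bigr).
\end{equation}
The theorem is the case $m=0$. Implied constants depend only on $q$, and we may
assume that $n$ is large.

\emph{A biased random map.}
Let $\delta=\frac12\bigl(\frac{m+1}{n+1}\bigr)^{1/4}\le\frac12$. Define a
distribution $\nu$ on $A$ by $\nu(0)=(1+\delta)/q$, $\nu(1)=(1-\delta)/q$, and
$\nu(a)=1/q$ for the other symbols. We also write $\nu$ for its powers. Its
entropy $H$ satisfies
\[
\ln q-H=\sum_a\nu(a)\ln(q\nu(a))\le\sum_a\nu(a)(q\nu(a)-1)
=2\delta^2/q\le\delta^2 .
\]
Since $\sqrt{1+\delta}+\sqrt{1-\delta}\le2-\delta^2/4$, we also have
\[
\rho:=\sum_a\sqrt{\nu(a)/q}\ \le\ 1-\delta^2/(4q).
\]
For a set $I\subseteq\{1,\dots,n\}$ of size $r$, let
$U_I=\{v\in A^I:\nu(v)>q^{m-r}\}$. Bounding a minimum by a geometric mean gives
\begin{equation}
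\label{eq:overlap}
q^{m-r}|U_I|+\nu(A^I\setminus U_I)
=\sum_{v\in A^I}\min\bigl(q^{m-r},\nu(v)\bigr)\le q^{m/2}\rho^r .
\end{equation}

Choose the $nN$ symbols $f(x)_i$ independently according to~$\nu$. Call $f$
\emph{typical} if:
\begin{enumerate}
\item[(i)] for every $I$, at most $N(\nu(A^I\setminus U_I)+1/n)$ inputs $x$ have
$f(x)_I\notin U_I$;
\item[(ii)] the probability of drawing $f$ is at most $e^{-nNH+N}$;
\item[(iii)] for every $i$ there is an $x$ with $f(x)_i\ne x_i$.
\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most
$2^ne^{-2N/n^2}$. The values $-\ln\nu(a)$ lie in an interval of length at most
$\ln3$, so by the same inequality (ii) fails with probability at most
$e^{-N/n}$. Condition (iii) fails with probability at most $n(3/4)^N$. Thus $f$
is typical with probability at least~$1/2$. By (ii), the number $M$ of typical
maps satisfies
\begin{equation}
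\label{eq:many}
\ln M\ \ge\ N\,(n\ln q-n\delta^2-2).
\end{equation}

\emph{Final steps act on few states.}
For each typical $f$, fix a program with exactly $T$ steps, adding identity
steps at the beginning if necessary. Let $S_t$ be the set of states that occur
just before step $t$ on the $N$ inputs $(x,0,\dots,0)$, and let $S_{T+1}$ be the
set of states at the end. By (iii), each of the first $n$ coordinates has a last
step. Call these $n$ steps \emph{final}.

Suppose that step $t$ is preceded by exactly $r$ final steps, and let $I$ be the
set of their coordinates. On input $x$, the state before step $t$ agrees with
$f(x)$ on~$I$. At most $|U_I|\,q^{n+m-r}$ states have their $I$-part in $U_I$,
and (i) bounds the number of other states that occur. So \eqref{eq:overlap}
gives $|S_t|\le N(q^{m/2}\rho^r+1/n)$. We also have $|S_t|\le N$. Summing over
the final steps,
\begin{equation}
\label{eq:final}
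\sum_{t\text{ final}}|S_t|\le NR,
\qquad
R:=1+\sum_{r\ge0}\min(1,q^{m/2}\rho^r)=O\bigl((m+1)/\delta^2\bigr).
\end{equation}
For the last estimate, $O((m+1)/\delta^2)$ terms equal $1$, and the others form
a geometric series with sum at most $1/(1-\rho)$.

\emph{Counting programs.}
There are $e^{O(n^2)}$ possibilities for the signature and for the sizes
$|S_1|,\dots,|S_{T+1}|$. Fix them. The map $f$ is determined by giving, for
$t=1,\dots,T$ in turn, the restriction of step $t$ to~$S_t$. Once the earlier
restrictions are given, $S_t$ is known and there are at most $q^{|S_t|}$ choices
for the next one. By \eqref{eq:final}, the final steps contribute a factor of at
most~$q^{NR}$. If $m>0$, we bound the contribution of the other steps by
$q^{N(T-n)}=e^{N(T-n)c}$.

If $m=0$, we describe the other steps more economically. For each of them,
choose a set $D_t\subseteq S_t$ of size $|S_t|-|S_{t+1}|$ such that the step is
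injective on $S_t\setminus D_t$. On $S_t\setminus D_t$ it agrees with a
bijective step, because an injective partial map of a line extends to a
permutation of that line. There are $(q!)^{N/q}=e^{Nc}$ bijective steps on a
given coordinate. The sizes of the sets $D_t$ sum to at most~$N$. So there are
at most $\sum_{i\le N}\binom{TN}{i}\le(eT)^N$ choices for all these sets, and at
most $q^N$ choices for the images of their elements.

In both cases,
\[
\ln M\ \le\ N\bigl((T-n)\,c+O(R+\ln n)\bigr).
\]
By the choice of $\delta$, both $n\delta^2$ and $R$ are $O(\sqrt{n(m+1)})$.
Comparison with \eqref{eq:many} proves \eqref{eq:lower}. \qed
\end{proof}

\restate{Theorem}{theo:fresh}{Fresh Variables}
For $0\le m\le n$, $L_2(n,m)\ge2n-O(\sqrt{n(m+1)})$. For large $n$ and
$m\ge3\log_2n+5$, $L_2(n,m)\le2n+3\log_2n+5$.

\begin{proof}
The lower bound follows from \eqref{eq:lower}, since $c\le\ln q$.

For the upper bound, let $f$ be a map of $Q=\{0,1\}^n$. Choose independent
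uniform points $z(y)\in Q$, for $y\in Q$. The \emph{route} of $x$ goes from $x$
to $z(f(x))$ and then to $f(x)$, each time rewriting coordinates $1,\dots,n$ in
order. Denote its states by $r_0(x),\dots,r_{2n}(x)$, and let
$Y(t,v)=\{f(x):r_t(x)=v\}$.

For $t=i\le n$, a point $y$ belongs to $Y(t,v)$ exactly when it is the image of
an input ending in $v_{i+1..n}$ and $z(y)_{1..i}=v_{1..i}$. There are at most
$2^i$ candidates, and each succeeds independently with probability~$2^{-i}$. For
$t=n+i$, the candidates are the images with $y_{1..i}=v_{1..i}$. There are at
most $2^{n-i}$ of them, and each succeeds independently with probability
$2^{-(n-i)}$. In both cases, $|Y(t,v)|\ge n$ has probability at most $1/n!$. For
large $n$ we have $(2n+1)2^n<n!$, so we can fix $z$ with $|Y(t,v)|<n$ for all
$t$ and~$v$.

Call $y\ne f(x)$ a \emph{rival} of $x$ if $y\in Y(t,r_t(x))$ for some~$t$. Each
input has at most $2n^2$ rivals. Let $m'=\lceil3\log_2n\rceil+4\le m$, and call
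the elements of $\{0,1\}^{m'}$ \emph{colours}. Let each $y\in Q$ own each colour
independently with probability $1/(2n^2+1)$. For a given $x$, a given colour is
owned by $f(x)$ and by no rival of $x$ with probability at least
$1/(e(2n^2+1))\ge1/(9n^2)$. There are at least $9n^3$ colours, so $x$ has no
such colour with probability at most~$e^{-n}$. As $2^ne^{-n}<1$, we can fix the
ownership so that every input $x$ has such a colour $\gamma(x)$.

The program first writes $\gamma(x)$ into $m'$ fresh coordinates and then
follows the route of~$x$. Suppose that $\gamma(x)=\gamma(x')$ and
$r_t(x)=r_t(x')$. Then $f(x')$ owns $\gamma(x)$, so it is not a rival of $x$,
and hence $f(x')=f(x)$. The current state therefore determines $f(x)$, and with
it the next bit to be written. So all $2n+m'\le2n+3\log_2n+5$ steps are well
defined. \qed
\end{proof}

\end{document}
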